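\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bV}{{\bar V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{A Sample-Size Threshold for Instrumental Variable Synthesis\\ from Weak Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivy (Kuang et al., 2020) estimates a causal effect from $m$ noisy proxies of a latent instrumental variable (IV), and uses the correlations among these \emph{candidates} to screen out invalid ones. We determine how many samples this task requires when the candidates are weak. In our model the latent IV is a balanced sign. A fixed majority of the candidates are valid, have correlation of order $\eps$ with it, and are dependent in unknown blocks of size at most $d$. The others are independent of it and obey second and fourth moment bounds. Put $M=m/d$, fix $\delta\in(0,1)$, and suppose that $m$ is large, $M\ge\log^3m$ and $M\eps^2\le m^{-\delta}$. We prove that estimating the linear Wald ratio to accuracy $\Delta\le\eps M^{(1-\delta)/2}$ has minimax sample complexity
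\[
\Theta\Big(\frac1{M\eps^4}+\frac1{M\eps^2\Delta^2}\Big).
\]
The second term is the cost for an oracle that knows the valid candidates. The first is a threshold. A constant factor below it, no estimator does better in the worst case than an oracle with $O(M^\delta)$ candidates, even if $99\%$ of the candidates are valid. A constant factor above it, a polynomial-time estimator that is given the model's parameter bounds attains the full oracle rate.
\end{abstract}

\section{Introduction}

An instrumental variable (IV) makes it possible to estimate the effect of a risk factor $x$ on an outcome $y$ despite unobserved confounding. In Mendelian randomization the analyst has many \emph{IV candidates}, each of them weak and some of them invalid. Pooling the candidates reduces variance, but a small invalid minority can bias the pooled estimate by more than its standard error.

\citet{ivy} proposed a way out. Their method, Ivy, models the valid candidates as noisy copies of one latent IV $z$, and the invalid candidates as independent of $z$. Validity can then be learned from the correlations among the candidates. Suppose that there are $m$ candidates and that the valid ones have correlation about $\eps$ with $z$. Read as stated, and with its other constants fixed, Theorem~2 of that paper certifies error $\Delta$ only when the sample size $n$ is at least of order $m^5\eps^{-4}\Delta^{-4}$. We ask how far any method can improve on this.

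The factor $\eps^{-4}$ is the main issue. Two valid candidates have correlation only $\eps^2$, so the evidence about validity is much weaker than the evidence about the effect. One might hope to avoid this cost, since the effect is a single number and estimating it does not require classifying every candidate. At the least, one might expect the benefit of pooling to arrive gradually as $n$ grows.

For weak candidates, both hopes fail. Let $d$ bound the size of a block of dependent valid candidates, and let $M=m/d$. Under the assumptions of Section~\ref{sec:assumptions}, for large $m$ with $M\ge\log^3m$ and $M\eps^2\le m^{-\delta}$, we show the following.
\begin{itemize}[leftmargin=*]
\item With $n\le c/(M\eps^4)$ samples, every estimator has worst-case error at least of order $\min\{1,M^{-\delta/2}/(\eps\sqrt n)\}$. Up to the factor $M^{-\delta/2}$, this is the error of a \emph{single} valid candidate. The invalid fraction may be any fixed positive number.
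\item With $n\ge C/(M\eps^4)$ samples, a polynomial-time estimator has error $O(1/(\eps\sqrt{Mn}))$. This rate is optimal even when the valid set is known. Neither bound loses a logarithmic factor.
\item Consequently, all accuracies between $\eps$ and $\eps M^{(1-\delta)/2}$ cost the same number of samples, up to a constant factor.
\end{itemize}
In this model the factor $\eps^{-4}$ in Ivy's guarantee is therefore unavoidable, while $m^5$ can be replaced by $d/m$ and by nothing of smaller order.

\section{Background}

Let $x,y,z\in\{-1,1\}$, with $z$ uniform. The variable $z$ is a valid IV if it is associated with $x$, is independent of the confounders, and is independent of $y$ given $x$ and the confounders.

\subsection{IV Synthesis}
We observe candidates $w\in\{-1,1\}^m$ in place of $z$. \citet{ivy} give the valid candidates and $z$ an Ising distribution, in which dependent candidates form cliques. In the variables $a_i=zw_i$ that distribution factorizes: $a$ is independent of $z$, and different cliques are independent. We use only this factorization.

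\subsection{Effect Estimation}
Our target is the linear Wald ratio
\[
\tau=\E[zy]/\E[zx].
\]
Under monotonicity it is the average effect among compliers. \citet{ivy} use a ratio of logistic regression coefficients. In our hard instances their ratio equals $\operatorname{artanh}(\tau/4)/\operatorname{artanh}(1/4)$, so the lower bound applies to it too. The upper bound concerns $\tau$ only.

\section{The Sample Complexity of IV Synthesis}

\subsection{Problem Setup}
We observe $n$ independent copies of $(w,x,y)$. The valid candidates form an unknown set $V\subseteq[m]$ with complement $\bV$.

\paragraph{Notation} Put $\mu=\E[zw]$, $b=\E[zx]$ and $O=\E[ww^T]$. The symbol $\norm\cdot$ is the Euclidean or operator norm. We assume that $d$ divides $m$ and set $M=m/d$. Fix $\eta\in(0,1/2)$ and $\kappa\ge4$. Positive constants $c,C$ depend only on $\eta$ and $\kappa$, and on $\delta$ in statements that involve it.

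\subsection{Assumptions}\label{sec:assumptions}

\begin{definition}
The class $\cP$ consists of the laws of $(z,w,x,y)$ for which some $V$ with $|V|\ge(1-\eta)m$ satisfies the following.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*]
\item $z$ is uniform and independent of $w_\bV$.
\item $a=(zw_i)_{i\in V}$ is independent of $(z,w_\bV,x,y)$. Its coordinates split into independent blocks of size at most $d$.
\item $\eps\le|\mu_i|\le\kappa\eps$ for $i\in V$, and $|b|\ge1/\kappa$.
\item $\norm{O_{\bV\bV}}\le\kappa d$, and $\Var(w_\bV^TGw_\bV)\le\kappa d^2\norm G_F^2$ for every matrix $G$.
\end{enumerate}
Let $n^*(\Delta)$ be the least $n$ for which some estimator has $|\hat\tau-\tau|\le\Delta$ with probability at least $3/4$ under every law in $\cP$.
\end{definition}

Conditions (A1) and (A2) express the model of \citet[Section~3.2 and Figure~1c]{ivy} with a balanced IV. The blocks are unknown, and the law within a block is arbitrary. Condition (A4) asks the invalid candidates to obey moment bounds that weak valid ones satisfy automatically (Lemma~\ref{lem:moments}). Invalid candidates may be associated with $x$ and $y$ in any way, and their bias need not be separated from zero.

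The appendix of \citet{ivy} adds a pairwise Ising form for the invalid candidates and incoherence conditions for structure learning. We do not impose these, and we do not claim that our hard instances satisfy them.

\subsection{Algorithmic Framework}

Algorithm~\ref{alg} uses four independent batches of $n$ samples. We write $\hat O^{(k)}$ for the average of $ww^T$ over batch $k$. The small constant $\theta$ and the constant $C_1$ depend only on $\eta$ and $\kappa$, and $\rho=3\sqrt{\log m/n}$.

\begin{algorithm}[ht]
\caption{Synthesis with sign-symmetric weights}\label{alg}
\begin{algorithmic}[1]
\Require Four batches of data, and $\eps,d,\eta,\kappa$.
\State Link $i$ and $j$ (possibly equal) if $|\hat O^{(1)}_{ij}|>\kappa^2\eps^2+\rho$. Let $S$ be the set of candidates with at most $d$ links.
\State For a matrix $N$, let $N^\circ$ keep the entries at unlinked pairs in $S\times S$ and be zero elsewhere.
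\State $A'\gets(\hat O^{(2)})^\circ$, \ $A\gets(\hat O^{(3)})^\circ$, \ $s\gets\mathbf 1_S$. Throughout, $D=\operatorname{diag}(\sqrt{s_i})$.
\While{the second singular value of $DA'D$ exceeds $\sqrt\theta\,m\eps^2$}
\State $P\gets$ the projection onto two eigenvectors of $DA'D$ with the largest absolute eigenvalues.
\State $s_i\gets s_i-hP_{ii}$ for all $i$, with the largest $h$ that keeps $s\ge0$.
\EndWhile
\State $u\gets Dv$, where $v$ is a top unit eigenvector of $DAD$.
\State $X_i,Y_i\gets$ the averages of $w_ix$ and $w_iy$ over batch 4.
\State $\tau_0\gets\operatorname{median}_{i\in[m]}Y_i/X_i$, where a ratio with $X_i=0$ is read as $0$.
\State $\Psi(\alpha)\gets\sum_{i:|X_i|\le2\kappa\eps}u_i\,\psi\big(\sqrt n(Y_i-\alpha X_i)\big)$, where $\psi$ clips to $[-1/\theta,1/\theta]$.
\Ensure A root $\hat\tau$ of $\Psi$ with $|\hat\tau-\tau_0|\le2C_1/(\eps\sqrt n)$, or $\tau_0$ if there is none.
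\end{algorithmic}
\end{algorithm}

\paragraph{Step 1: Mask Strong Dependencies (lines 1--3).} We remove only the large correlations. The dependencies that remain among valid candidates are too small to matter, so the blocks need not be recovered.

\paragraph{Step 2: Suppress Competing Factors (lines 4--7).} Invalid candidates may load on factors as strong as $z$. The valid candidates, however, can account for only one dimension of a two-dimensional leading eigenspace. Each round thus removes almost as much invalid weight as valid weight, and the majority survives.

\paragraph{Step 3: Compute Weights (line 8).} Near the threshold, the invalid part of $u$ may still have constant norm. The weights are useful because this part has a symmetric law and is spread over many directions (Lemma~\ref{lem:spread}). The biases of the invalid candidates then largely cancel.

\paragraph{Step 4: Estimate the Effect (lines 9--11).} The median ratio localizes $\tau$. A weighted estimating equation refines it, and clipping limits the influence of each candidate.

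\subsection{Theoretical Analysis}

\paragraph{Lower Bound} The main result holds for all procedures, whatever their running time.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is $c>0$ with the following property. Suppose that $M\ge1/c$, $M\eps^2\le M^{-\delta}$, $0<\Delta\le c$, and
\[
n\le c\max\left\{\frac1{M\eps^2\Delta^2},\ \min\Big\{\frac1{M\eps^4},\frac1{M^\delta\eps^2\Delta^2}\Big\}\right\}.
\]
Then no test of $\tau=0$ against $\tau=\Delta$ from $n$ samples is correct with probability at least $3/4$ under every law in $\cP$ with $\tau\in\{0,\Delta\}$. This remains true if $b=1/4$, the blocks are known, and $\mu_i=\eps$ for all $i\in V$.
\end{theorem}

In the hard instance, the invalid candidates form a bounded number of small groups, each driven by its own binary confounder. Smaller groups get larger loadings, so that every candidate has the same expected total correlation with the others. Each group also has its own apparent causal effect. We choose these effects so that their mixed moments with the group sizes agree under the two hypotheses. We then bound the information in the data by that in an experiment which reveals a few entries of a denoised data table. Below the threshold, with high probability, the revealed entries form a forest on which the two hypotheses give exactly the same law.

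\paragraph{Remark} The scale $1/(M\eps^4)$ is also where a spike separates from the spectrum of a sample covariance matrix \citep{bbp}, but that fact does not imply Theorem~\ref{thm:lower}. Here the direction of the spike is almost known in advance. If $99\%$ of the candidates are valid and $\mu_i=\eps$ on $V$, then the cosine between $\mu$ and the all-ones vector exceeds $0.99$. The analyst also observes $x$ and $y$, which carry further information on validity.

\paragraph{Upper Bound} Above the same scale, invalid candidates cost only a constant factor.

\begin{theorem}\label{thm:upper}
Suppose that $m\ge C$, $M\ge\log^3m$, $M\eps^2\le1/\log^2m$ and $n\ge C/(M\eps^4)$. Under every law in $\cP$, with probability at least $0.9$, Algorithm~\ref{alg} returns $\hat\tau$ with
\[
|\hat\tau-\tau|\le\frac C{\eps\sqrt{Mn}}.
\]
It uses $O(m)$ eigendecompositions and polynomially many other arithmetic operations.
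\end{theorem}

\paragraph{Sample Complexity} Apply Theorem~\ref{thm:lower} with $3\Delta$ in place of $\Delta$. Together with Theorem~\ref{thm:upper} and the bound for the median (Lemma~\ref{lem:median}), this gives the following.

\begin{corollary}
Fix $\delta\in(0,1)$, and let $m\ge C$, $M\ge\log^3m$ and $M\eps^2\le m^{-\delta}$. For $0<\Delta\le\eps M^{(1-\delta)/2}$,
\[
c\Big(\frac1{M\eps^4}+\frac1{M\eps^2\Delta^2}\Big)\le n^*(\Delta)\le C\Big(\frac1{M\eps^4}+\frac1{M\eps^2\Delta^2}\Big).
\]
For $\eps M^{(1-\delta)/2}\le\Delta\le c$, we have $cM^{-\delta}(\eps\Delta)^{-2}\le n^*(\Delta)\le C(\eps\Delta)^{-2}$, and the median ratio attains the upper bound.
\end{corollary}

\paragraph{Application to Allele Scores} Suppose that $V$ is known and that $\mu_i>0$ on $V$, as in the hard instance. The unweighted allele score $T=\sum_{i\in V}w_i$ has $\E T^2\le Cdm$, $|\E[Tx]|\ge cm\eps$ and $\E[T(y-\tau x)]=0$. By Chebyshev's inequality, its Wald ratio reaches any accuracy $\Delta\le1$ from $C/(M\eps^2\Delta^2)$ samples. The term $1/(M\eps^4)$ is therefore the price of not knowing $V$. At $\Delta=\eps M^{(1-\delta)/2}$ it exceeds the oracle cost by a factor of order $M^{1-\delta}$.

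\section{Conclusion}
For weak candidates under (A1)--(A4), almost all of the worst-case benefit of IV synthesis arrives within a constant-factor range of sample sizes around $d/(m\eps^4)$. We have not optimized the constants or determined the error inside that range. The results also leave open the case $M\eps^2\gtrsim1$, in which the candidates jointly predict $z$ well.

\appendix
\section*{Appendix}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:proofs} proves the lower bound and then the upper bound.

\section{Related Work}\label{sec:related}

\subsection{Overview}
A valid majority identifies the effect even without a latent IV \citep{han,kang,bowden}, and our preliminary median comes from that literature. Selection methods reach oracle accuracy when the invalid candidates have clearly nonzero bias \citep{wind}. \citet{guo} gives confidence intervals without such separation. \citet{ye} treat many weak invalid instruments through heteroscedasticity. These works do not use a latent IV to learn validity. For the model of \citet{ivy}, we know of no earlier minimax lower bound for the effect.

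\subsection{Method Comparison}

\paragraph{Mean-Shift Contamination} The closest lower bound is that of \citet{kg}. If a fixed fraction of $M$ unit-variance Gaussian observations have shifted means, the common mean of the rest can be estimated only at rate $1/\sqrt{\log M}$. This is the analogue of seeing one Wald ratio per candidate and nothing else. It does not cover individual-level data, where the joint law of the candidates carries information on validity. Theorem~\ref{thm:upper} shows that this information can improve the rate polynomially, and Theorem~\ref{thm:lower} shows how many samples that takes.

\paragraph{Testing Between Planted Models} \citet{rush} and \citet{skeja} compare models with different numbers of communities. They scale the signal inversely with community size, which makes tree moments agree. We borrow this normalization. Their lower bounds concern low-degree polynomials. Ours is information-theoretic, and it must also hide the outcome and the higher cumulants of the binary factors.

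\paragraph{Tools} The comparison with an erasure experiment is the information-percolation method \citep{pw,ab}. Moment-matched priors are classical; see \citet{cl}. Step~2 adapts spectral filtering from robust statistics \citep{dk}. To avoid a logarithm we use the inequalities of \citet{bbvh} and \citet{bvh}.

\section{Extended Theoretical Results}\label{sec:proofs}

\subsection{The Hard Instance}

Fix $\delta$ and put $K=\lceil2/\delta\rceil$ and $J=K(K+1)$.

\begin{lemma}\label{lem:match}
There are a positive probability vector $(\pi_0,\dots,\pi_J)$ and vectors $\gamma^0,\gamma^1\in\mathbb R^{J+1}$, depending only on $K$ and $\eta$, such that $\pi_0\ge1-\eta/2$, $\sum_{k\ge1}\sqrt{\pi_k/\pi_0}\le1$, $\gamma^0_0=0$, $\gamma^1_0=1$, and
\begin{equation}\label{eq:match}
\sum_{k=0}^J\pi_k^{1+j}(\gamma_k^0)^l=\sum_{k=0}^J\pi_k^{1+j}(\gamma_k^1)^l\qquad(0\le j,l\le K).
\end{equation}
\end{lemma}

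\begin{proof}
Index $k\ge1$ by pairs $(k_1,k_2)\in[K+1]\times[K]$. Put $\pi_k=k_1\varpi$, with $\varpi>0$ small enough for the two inequalities. Consider the map
\[
\Phi:\mathbb R^J\to\mathbb R^J,\qquad\Phi(\gamma)=\Big(\sum_{k\ge1}\pi_k^{1+j}\gamma_k^l\Big)_{0\le j\le K,\ 1\le l\le K}.
\]
At the point $\gamma_k=k_2$, its Jacobian has entries $(k_1\varpi)^{1+j}\cdot lk_2^{l-1}$. This is a Kronecker product of two rescaled Vandermonde matrices, so it is invertible. By the inverse function theorem, for some small $r>0$ there is $\gamma'$ with $\Phi(\gamma')=\Phi(\gamma)-(\pi_0^{1+j}r^l)_{j,l}$. Take $\gamma^0=(0,\gamma/r)$ and $\gamma^1=(1,\gamma'/r)$. The case $l=0$ of \eqref{eq:match} is trivial.
\end{proof}

Let $B$ be the largest of the numbers $\sqrt{\pi_0/\pi_k}$ and $|\gamma_k^h|$, and put
\[
p=B^2\eps^2,\qquad q=B^2\Delta^2.
\]
With $c$ small in Theorem~\ref{thm:lower}, we have $Mp\le1/25$ and $q\le1$.

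We construct $M$ candidates and then repeat each one $d$ times, which adds no information. Under hypothesis $h\in\{0,1\}$, draw labels $\sigma_1,\dots,\sigma_M$ independently from $\pi$, once for the whole data set. In each sample, draw independent uniform signs $z_0=z,z_1,\dots,z_J$, and set
\[
U=\frac14\sum_k\sqrt{\pi_k/\pi_0}\,z_k,\qquad U_h=\frac14\sum_k\gamma_k^h\sqrt{\pi_k/\pi_0}\,z_k.
\]
Then $|U|\le1/2$ and $|U_h|\le B/2$. Given the signs, draw $w_1,\dots,w_M$ and the pair $(x,y)$ independently, with
\begin{equation}\label{eq:hard}
\E[w_i\mid z_0,\dots,z_J]=\eps\sqrt{\pi_0/\pi_{\sigma_i}}\,z_{\sigma_i},\qquad
\Pr(x,y\mid z_0,\dots,z_J)=\frac{1+xU+\Delta yU_h}4.
\end{equation}

\paragraph{Membership in $\cP$} Let $V$ consist of the candidates with label $0$. Conditions (A1)--(A3) hold with $\mu_i=\eps$, $b=1/4$ and $\tau=h\Delta$. For large $M$, the labels give $|V|\ge(1-\eta)m$ with probability at least $0.99$.

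For (A4), first take $d=1$. Given the signs, $w_\bV=\bar w+e$, where $\norm{\bar w}^2\le Mp\le1/25$ and $e$ has independent centered coordinates of variance at most $1$. Hence $\norm{O_{\bV\bV}}\le2$. For the variance bound we may take $G$ symmetric with zero diagonal. Then
\[
\norm{w_\bV^TGw_\bV}_{L^2}\le\big(\tfrac1{25}+\tfrac25+\sqrt2\big)\norm G_F\le2\norm G_F.
\]
Repeating the candidates multiplies the operator norm by $d$ and the variance bound by at most $d^2$. So (A4) holds.

\paragraph{Causal Interpretation} The law of $(x,y)$ in \eqref{eq:hard} is a mixture. With probability $1/4$ the individual is a complier, with $x=z$ and $\E[y\mid x]=\tau x$. Otherwise $(x,y)$ has probabilities
\[
\tfrac14\big(1+\tfrac43x(U-z/4)+\tfrac43\Delta y(U_h-hz/4)-\tfrac13\tau xy\big),
\]
which are nonnegative and do not depend on $z$. Take the confounder to be the complier indicator together with $z_1,\dots,z_J$. Then $z$ is a valid IV, and $\tau$ is the complier effect.

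\subsection{Auxiliary Lemmas for Theorem~\ref{thm:lower}}

\begin{lemma}[{\citealp[Theorem~3 and Remark~3]{pw}}]\label{lem:erase}
Let $H$ and $Z$ be discrete variables and $\xi_1,\dots,\xi_N$ be signs, with any joint law. Form $T$ by multiplying each $\xi_i$ by an independent sign with mean $r_i$. Form $T'$ by revealing each $\xi_i$ independently with probability $r_i^2$ and erasing it otherwise. Then the mutual informations satisfy $I(H;Z,T)\le I(H;Z,T')$.
\end{lemma}

Define $(\tilde w,x,\tilde y)$ by \eqref{eq:hard}, with both $\eps$ and $\Delta$ replaced by $1/B$. We recover the law of $(w,x,y)$ by multiplying each $\tilde w_i$ by an independent sign of mean $B\eps$, and $\tilde y$ by one of mean $B\Delta$. The \emph{erasure experiment} reveals each $\tilde w_i^{(t)}$ with probability $p$, each $\tilde y^{(t)}$ with probability $q$, and every $x^{(t)}$.

The \emph{pattern} of revealed positions is independent of the hypothesis, the labels and the values. Let $Q_t$ be the set of candidates revealed in sample $t$. Form the bipartite graph that joins $t$ to each member of $Q_t$. Give sample $t$ the \emph{load}
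\[
(|Q_t|-2)_++\mathbf 1\{\tilde y^{(t)}\text{ is revealed}\}.
\]
Call the pattern \emph{good} if the graph is a forest and each component has total load at most $K$.

\begin{lemma}\label{lem:same}
Given a good pattern, the revealed values have the same law under $h=0$ and $h=1$, after averaging over the labels.
\end{lemma}

\begin{proof}
The values are signs, so it suffices to show that the product of any subset of them has an expectation that does not depend on $h$. Given the labels, the samples are independent. Given also the latent signs of a sample, $x$, $\tilde y$ and $x\tilde y$ have means $U$, $U_h/B$ and $0$. So either the expectation vanishes under both hypotheses, or each sample contributes the expectation of a product of linear forms in $z_0,\dots,z_J$. There is one form for each chosen candidate, and at most one extra form, $U$ or $U_h/B$.

Expand each such expectation by the moment--cumulant formula. It becomes a sum, over partitions of the forms into \emph{groups}, of products of joint cumulants. The $z_k$ are independent and symmetric. Hence a group contributes zero unless it has even size $2\ell$ and all its candidates share one label $k$. Let $r\in\{2\ell-1,2\ell\}$ be the number of its candidates. Each candidate supplies a factor $\pi_k^{-1/2}$, and an extra form supplies $\pi_k^{1/2}$ or $\pi_k^{1/2}\gamma^h_k$. Up to a factor that depends on neither $k$ nor $h$, the cumulant is therefore
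\begin{equation}\label{eq:group}
\pi_k^{-(r-1)}\,\pi_k^{\ell-1}\,(\gamma_k^h)^{\mathbf 1\{\text{the group contains }U_h/B\}}.
\end{equation}

Fix one partition in every sample. Join groups that share a candidate, and call the connected classes \emph{clusters}. The incidence graph of groups and candidates arises from the forest by deleting edges and splitting sample vertices, so it is a forest. A cluster with $N$ candidates thus has $\sum(r-1)=N-1$, where the sum runs over its groups.

All $N$ candidates of the cluster must share a label, and they share label $k$ with probability $\pi_k^N$. By \eqref{eq:group}, averaging over their labels gives
\[
\sum_k\pi_k^{1+j}(\gamma_k^h)^l,
\]
where $j=\sum(\ell-1)$ and $l$ counts the groups that contain $U_h/B$. Since $\ell-1\le(r-2)_+$, both $j$ and $l$ are at most the load of the component containing the cluster. By \eqref{eq:match}, the average does not depend on $h$. Distinct clusters have disjoint candidates, so their averages multiply. Summing over the partitions finishes the proof.
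\end{proof}

\begin{lemma}\label{lem:good}
Let $\zeta=M^{\delta/2}$. If $2Mp\zeta\le1$, $nMp^2\le0.01$ and $npq\zeta\le0.01$, then the pattern is good with probability at least $1-0.001-2/\zeta$.
\end{lemma}

\begin{proof}
The expected number of cycles is at most $\sum_{\ell\ge2}(nMp^2)^\ell\le0.001$.

Explore the component of a fixed candidate. The exploration tree is dominated by a branching process in which a candidate has $\mathrm{Bin}(n,p)$ sample children, and a sample has $N\sim\mathrm{Bin}(M-1,p)$ candidate children. Give such a sample the load $(N-1)_++\mathrm{Bernoulli}(q)$. When the graph is a forest, the total load $L$ of this process bounds the load of the component.

We show that $\E\zeta^L\le2$ by induction on the number of generations. Suppose that the bound holds for the subtree of each candidate child of a sample. Then the sample and its descendants contribute at most
\[
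(1+q\zeta)\Big(1+\sum_{N\ge1}\frac{(2Mp)^N\zeta^{N-1}}{N!}\Big)\le(1+q\zeta)(1+4Mp)\le1+4Mp+3q\zeta.
\]
The parent candidate then contributes at most $\exp(np(4Mp+3q\zeta))\le e^{0.07}\le2$. Monotone convergence gives the bound for the whole process.

By Markov's inequality and a union bound, the probability of a forest with an overloaded component is at most $2M\zeta^{-K-1}\le2/\zeta$. Components without a candidate have load at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Threshold Term} Suppose that $n\le c\min\{1/(M\eps^4),1/(M^\delta\eps^2\Delta^2)\}$. Then
\[
2Mp\zeta\le2B^2M^{-\delta/2},\qquad nMp^2\le B^4c,\qquad npq\zeta\le B^4c.
\]
For small $c$, Lemma~\ref{lem:good} shows that the pattern is good with probability at least $0.99$. Let the hypothesis $H$ be uniform on $\{0,1\}$. By Lemmas~\ref{lem:erase} and~\ref{lem:same},
\[
I(H;\text{data})\le I(H;\text{revealed values}\mid\text{pattern})\le0.01\log2.
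\]
By Pinsker's inequality, the two laws of the data are within total variation distance $\sqrt{2I(H;\text{data})}<0.12$. A test as in the theorem would be correct with probability at least $0.99\cdot3/4$ under each of them. That would force a distance above $0.48$, a contradiction.

\paragraph{Oracle Term} Suppose that $n\le c/(M\eps^2\Delta^2)$. Let all $M$ candidates be valid and independent given $z$, with $\mu_i=\eps$, and repeat each one $d$ times. Let $\Pr(x,y\mid z)=(1+xz/4+\tau yz/4)/4$, and write $P_\tau$ for the law of the $M$ candidates and $(x,y)$.

Define $f_0$ and $f_1$ by $f_0\pm f_1=\prod_i(1\pm\eps w_i)$. Relative to the uniform law, $P_\tau$ has density $f_0+(x+\tau y)f_1/4$. We have $|f_1|\le f_0$, and $f_0\ge(1-\eps^2)^{M/2}\ge1/2$ by the inequality of arithmetic and geometric means. Under the uniform law, $\E f_1^2\le\sinh(M\eps^2)\le2M\eps^2$. Hence
\[
\chi^2(P_\Delta\,\|\,P_0)\le\frac{\Delta^2}{12}\,\E\frac{f_1^2}{f_0}\le M\eps^2\Delta^2.
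\]
The laws of $n$ samples thus have Kullback--Leibler divergence at most $c$, and Pinsker's inequality applies again. \qed

\subsection{Auxiliary Lemmas for Theorem~\ref{thm:upper}}

Put $\lambda=nM\eps^4$. We first choose $\theta$ small, and then take $\lambda$ and $m$ large in terms of $\theta$. In this subsection $c$ and $C$ do not depend on $\theta$. The hypotheses of the theorem give
\begin{equation}\label{eq:scales}
m\eps^2\le d,\qquad n\ge M\log^4m,\qquad n\eps^2\ge1,\qquad\rho\le\frac{3\eps}{\sqrt\lambda},\qquad d\rho\le\frac{3m\eps^2}{\sqrt\lambda}.
\end{equation}
By (A1) and (A2), the variables $z$, $a$ and $w_\bV$ are mutually independent. So $w_V$ is independent of $w_\bV$, and $w_V$ has the same law as $-w_V$. Also $\mu_\bV=0$ and $O_{V\bV}=0$.

\begin{lemma}\label{lem:moments}
We have $\norm O\le Cd$ and $\Var(w^TGw)\le Cd^2\norm G_F^2$. In particular, $\norm{\ip\xi w}_{L^4}\le C\sqrt d\,\norm\xi$ for every vector $\xi$.
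\end{lemma}

\begin{proof}
The matrix $O_{VV}$ is $\mu_V\mu_V^T$ plus a block-diagonal covariance matrix, so its norm is at most $\kappa^2m\eps^2+d$. With (A4), this gives the first claim.

Take $G$ symmetric. If $\xi$ and $\xi'$ are independent and their second moment matrices have norm at most $Cd$, then $\E(\xi^TG'\xi')^2\le Cd^2\norm{G'}_F^2$ for every $G'$. This handles the cross term between $V$ and $\bV$, and (A4) handles the term within $\bV$. Within $V$, setting a block $\Lambda$ of $a$ to zero changes $a^TG_{VV}a$ by
\[
a_\Lambda^TG_{\Lambda\Lambda}a_\Lambda+2a_\Lambda^TG_{\Lambda,V\setminus\Lambda}a_{V\setminus\Lambda}.
\]
This has second moment at most $Cd^2\norm{G_{\Lambda V}}_F^2$. The Efron--Stein inequality over the blocks gives the second claim. For the third, take $G=\xi\xi^T$.
\end{proof}

We use the following inequality \citep[Section~2.3]{bvh}. Let $N$ be a sum of independent centered symmetric $m\times m$ matrices, each of norm at most $R$. Let $\sigma^2=\norm{\E N^2}$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $N$. Then
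\begin{equation}\label{eq:bvh}
\E\norm N\le2\sigma+C\big(\sqrt{\nu\sigma}\log^{3/4}m+R^{1/3}\sigma^{2/3}\log^{2/3}m+R\log m\big).
\end{equation}

By Hoeffding's inequality, all entries of $\hat O^{(1)}-O$ are at most $\rho$ in absolute value with probability at least $1-2m^{-5/2}\ge0.99$. Fix such a first batch. Let $A^*$ be $\mu\mu^T$ plus the $\bV\times\bV$ block of $O^\circ$.

\begin{lemma}\label{lem:matrix}
We have $V\subseteq S$. Each of the bounds $\norm{A'-A^*}\le\theta m\eps^2$ and $\norm{A-A^*}\le\theta m\eps^2$ holds with probability at least $0.99$.
\end{lemma}

\begin{proof}
If $i\in V$ and $j$ is outside its block, then $O_{ij}=\mu_i\mu_j$, so $i$ and $j$ are unlinked. Thus $V\subseteq S$, and $O^\circ-A^*$ is supported within the valid blocks. Its entries are at most $2\kappa^2\eps^2+2\rho$ in absolute value, so its norm is at most $2d(\kappa^2\eps^2+\rho)$.

Let $N=\hat O^{(k)}-O$ for $k\in\{2,3\}$, and put $\bar\sigma=\sqrt{dm/n}=m\eps^2/\sqrt\lambda$. Since $(ww^T)^2=m\,ww^T$, Lemma~\ref{lem:moments} gives $\sigma\le C\bar\sigma$ and $\nu\le Cd/\sqrt n=C\bar\sigma/\sqrt M$. We may take $R=m/n\le\bar\sigma/\log^2m$. As $M\ge\log^3m$, \eqref{eq:bvh} yields $\E\norm N\le C\bar\sigma$.

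Each member of $S$ has at most $d$ links, so $\norm{N^\circ}\le\norm N+d\max_{i,j}|N_{ij}|$. By the inequalities of Markov and Hoeffding and by \eqref{eq:scales}, the total error is at most $Cm\eps^2(1/M+1/\sqrt\lambda)$ with probability at least $0.99$.
\end{proof}

\begin{lemma}\label{lem:filter}
The loop ends after at most $m$ rounds. If $\norm{A'-A^*}\le\theta m\eps^2$, then the final $D$ has $g:=\norm{D\mu}^2\ge(1/2-\eta)m\eps^2$. Put $v_*=D\mu/\sqrt g$. If also $\norm{A-A^*}\le\theta m\eps^2$, then for a suitable sign of $v$,
\[
\norm{DAD/g-v_*v_*^T}\le C\sqrt\theta,\qquad\norm{v-v_*}\le C\sqrt\theta.
\]
In particular, $\norm u\le1$, $\norm{u_\bV}\le C\sqrt\theta$ and $\ip u\mu\ge c\eps\sqrt m$.
\end{lemma}

\begin{proof}
The range of $P$ lies in the range of $D$, so $P_{ii}=0$ whenever $s_i=0$. Each round therefore sets a new weight to zero.

In a given round, choose a unit vector $\xi$ in the range of $P$ that is orthogonal to $D\mu$. The vector $\xi'=DA'D\xi$ is also in that range, and $\norm{\xi'}\ge\sqrt\theta\,m\eps^2$. Since $(DA^*D\xi)_V=0$, we have $\norm{\xi'_V}\le\theta m\eps^2$. Completing $\xi'/\norm{\xi'}$ to an orthonormal basis of the range gives
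\[
\sum_{i\in V}P_{ii}\le1+\theta,\qquad\sum_{i\in\bV}P_{ii}\ge1-\theta.
\]
The invalid candidates can lose at most $\eta m$ weight in total. So the valid ones lose at most $\eta m(1+\theta)/(1-\theta)$, and for small $\theta$ they keep at least $(1/2-\eta)m$. This bounds $g$.

When the loop ends, the second singular value of $DA^*D$ is at most $2\sqrt\theta\,m\eps^2<g$. This matrix is block diagonal and its valid block has norm $g$. Its invalid block must then have norm at most $2\sqrt\theta\,m\eps^2$. Hence $\norm{DAD-gv_*v_*^T}\le3\sqrt\theta\,m\eps^2$. The Davis--Kahan theorem bounds $\norm{v-v_*}$. The last claims follow because $v_*$ is supported on $V$ and $\ip u\mu=\sqrt g\ip v{v_*}$.
\end{proof}

The sign of $v$ does not affect $\hat\tau$. The next lemma gains a factor $\sqrt M$ over the bound that Cauchy--Schwarz would give from $\norm{u_\bV}$.

\begin{lemma}\label{lem:spread}
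Fix also a second batch with $\norm{A'-A^*}\le\theta m\eps^2$, and let $\mathcal G$ be the event $\norm{A-A^*}\le\theta m\eps^2$. For every fixed vector $r$ supported on $\bV$,
\[
\E\big[\ip ru^2\,\mathbf 1_{\mathcal G}\big]\le C\norm r^2/M.
\]
\end{lemma}

\begin{proof}
Write $Z=DAD/g=\sum_tH_t$, where $H_t=D(w^{(t)}w^{(t)T})^\circ D/(ng)$. Fix a smooth function $f$ that equals $1$ on $[3/4,5/4]$ and vanishes outside $[1/2,3/2]$. Put
\[
F=\ip{Dr}{f(Z)v_*}.
\]
On $\mathcal G$ we have $f(Z)=vv^T$, so $|F|=|\ip ru\ip v{v_*}|\ge|\ip ru|/2$. It suffices to bound $\E F^2$.

Replacing $w_V^{(t)}$ by $-w_V^{(t)}$ for all $t$ preserves the law of $Z$. It conjugates $Z$ by the diagonal matrix that is $-1$ on $V$ and $1$ on $\bV$. This sends $F$ to $-F$, so $\E F=0$. By the Efron--Stein inequality, $\E F^2\le\sum_t\E(F-F_t)^2$, where $F_t$ is computed from $Z_t=Z-H_t$.

Two applications of Duhamel's formula give
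\begin{align*}
e^{\mathrm i\omega Z}-e^{\mathrm i\omega Z_t}
={}&\mathrm i\int_0^\omega e^{\mathrm i(\omega-\omega_1)Z_t}H_te^{\mathrm i\omega_1Z_t}\,d\omega_1\\
&-\int_0^\omega\!\!\int_0^{\omega_1}e^{\mathrm i(\omega-\omega_1)Z_t}H_te^{\mathrm i(\omega_1-\omega_2)Z}H_te^{\mathrm i\omega_2Z_t}\,d\omega_2\,d\omega_1.
\end{align*}
Pair this identity with $Dr$ and $v_*$. The two integrands are bounded by $\norm r\,|\xi^*H_t\xi'|$ and by $\norm r\,\norm{H_t\xi}\norm{H_t\xi'}$. In each case $\xi$ and $\xi'$ are complex vectors of norm at most $1$ that are independent of $w^{(t)}$.

The matrix $ngH_t$ differs from $Dw^{(t)}w^{(t)T}D$ by a matrix of norm at most $d$. Lemma~\ref{lem:moments}, applied to real and imaginary parts, gives
\[
\norm{\xi^*H_t\xi'}_{L^2}\le\frac{Cd}{ng},\qquad
\big\lVert\,\norm{H_t\xi}\norm{H_t\xi'}\,\big\rVert_{L^2}\le\frac{Cmd}{(ng)^2}\le\frac{Cd}{ng}.
\]
The last step uses $ng\ge cnm\eps^2\ge cm$.

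Finally, write $f(Z)=\int\hat f(\omega)e^{\mathrm i\omega Z}d\omega$, where $\int(|\omega|+\omega^2)|\hat f(\omega)|\,d\omega<\infty$. Minkowski's inequality gives $\norm{F-F_t}_{L^2}\le C\norm r\,d/(ng)$. Hence $\E F^2\le C\norm r^2d^2/(ng^2)\le C\norm r^2/(\lambda M)$.
\end{proof}

The last lemma needs only (A1)--(A3). Put $R_i=\sqrt n(Y_i-\tau X_i)$.

\begin{lemma}\label{lem:median}
If $n\ge C/\eps^2$, then with probability at least $0.99$ we have $\sum_{i\in V}R_i^2\le200\kappa^2m$ and $|\tau_0-\tau|\le C_1/(\eps\sqrt n)$.
\end{lemma}

\begin{proof}
For $i\in V$, both $R_i$ and $R_i'=\sqrt n(X_i-b\mu_i)$ are centered. Since $|\tau|\le\kappa$, their variances sum to at most $(1+\kappa)^2+1\le2\kappa^2$. By Markov's inequality, $\sum_{i\in V}(R_i^2+R_i'^2)\le200\kappa^2m$ with probability at least $0.99$.

On this event, more than $m/2$ valid candidates have $|R_i|,|R_i'|\le L$, where $L^2=400\kappa^2/(1/2-\eta)$. If $n\ge4\kappa^2L^2/\eps^2$, each of them has $|X_i|\ge\eps/(2\kappa)$. Its ratio is then within $2\kappa L/(\eps\sqrt n)$ of $\tau$. Take $C_1=2\kappa L$.
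\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

With probability at least $0.95$, the first batch is as above, the events of Lemmas~\ref{lem:matrix} and~\ref{lem:median} hold, and $|X_i-b\mu_i|\le\rho$ for all $i\in V$. The last condition follows from Hoeffding's inequality. For large $\lambda$ we have $\rho\le\sqrt\theta\,\eps$, so every valid candidate is included in $\Psi$. We show that $\Psi$ is steep and that $\Psi(\tau)$ is small.

\paragraph{Slope} Every $\alpha$ in the search interval has $|\alpha-\tau|\le3C_1/(\eps\sqrt n)$. For $i\in V$, the argument of $\psi$ then differs from $R_i$ by at most $6\kappa C_1\le1/(2\theta)$. So a valid term can be clipped only if $|R_i|\ge1/(2\theta)$, which holds for at most $800\kappa^2\theta^2m$ indices. At points of differentiability, $-\Psi'(\alpha)/\sqrt n$ is the sum of $u_iX_i$ over the included, unclipped terms. By Cauchy--Schwarz,
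\[
\Big|\frac{\Psi'(\alpha)}{\sqrt n}+b\ip u\mu\Big|\le\sqrt m\,\rho+2\kappa\eps\Big(\sqrt{800\kappa^2\theta^2m}+\sqrt m\,\norm{u_\bV}\Big)\le C\eps\sqrt{\theta m}.
\]
Now fix $\theta$ small. By Lemma~\ref{lem:filter}, $\Psi$ is monotone on the search interval, with $|\Psi'|\ge c\eps\sqrt{nm}$. From here on, constants may depend on $\theta$.

\paragraph{Invalid Term} The invalid candidates contribute $\ip ru$ to $\Psi(\tau)$, where
\[
r_i=\psi(R_i)\,\mathbf 1\{i\in\bV,\ |X_i|\le2\kappa\eps\}.
\]
This vector depends only on batch 4, and $\norm r^2\le m/\theta^2$. Lemma~\ref{lem:spread} gives $\E[\ip ru^2\mathbf 1_{\mathcal G}]\le Cm/M=Cd$.

\paragraph{Valid Term} We bound $\sum_{i\in V}u_i\psi(R_i)$ for fixed $u$. Put $e_t=z^{(t)}(y^{(t)}-\tau x^{(t)})$, so that $R_i=n^{-1/2}\sum_ta_i^{(t)}e_t$. The $e_t$ are bounded, centered and independent of the $a^{(t)}$. Given $e=(e_t)$, the blocks are independent. The conditional variance is thus at most $\theta^{-2}\sum_\Lambda(\sum_{i\in\Lambda}|u_i|)^2\le Cd$.

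For the conditional mean, write
\[
R_i=\frac{\mu_i}{\sqrt n}\sum_te_t+\frac1{\sqrt n}\sum_t(a_i^{(t)}-\mu_i)e_t.
\]
The first term has $L^2$ norm at most $C\eps$. Given $e$, the second is a sum of independent centered terms bounded by $C/\sqrt n$. The $1$-Wasserstein distance from a sum of independent centered terms $\xi_t$ to the normal law with the same mean and variance is at most $\sum_t\E|\xi_t|^3/\sum_t\E\xi_t^2$ \citep{gold}. Here this is at most $C/\sqrt n$. Since $\psi$ is odd and $1$-Lipschitz,
\[
\big\lVert\E[\psi(R_i)\mid e]\big\rVert_{L^2}\le C(\eps+n^{-1/2})\le C/\sqrt M.
\]
As $\sum_i|u_i|\le\sqrt m$, the conditional mean of the sum has $L^2$ norm at most $C\sqrt d$.

\paragraph{Combining the Bounds} By Markov's inequality, $|\Psi(\tau)|\le C\sqrt d$ outside a further event of probability $0.05$. The search interval contains all points within $C_1/(\eps\sqrt n)$ of $\tau$. For large $m$, the slope bound therefore gives a unique root in that interval, and
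\[
|\hat\tau-\tau|\le\frac{C\sqrt d}{\eps\sqrt{nm}}=\frac C{\eps\sqrt{Mn}}.
\]
The operation count follows from Lemma~\ref{lem:filter} and the fact that $\Psi$ is piecewise linear with at most $2m$ breakpoints. \qed

\end{document}
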